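# Learning from Many Constraints at Once: A Trichotomy for Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A training example often imposes many constraints on a predictor: all perturbations of an image carry its label, certain pairs of instances agree, certain bags contain a known number of positives. Suppose an example has up to $s$ constraints and counts as an error if any of them fails. Uniform convergence then pays a factor of $\log(s/\varepsilon)$ over the optimal PAC sample complexity. Adversarially robust learning shows that improper learners avoid this overhead when every constraint is a label. For which other kinds of supervision can it be avoided?

We answer this for every finite family of constraint types. With binary labels there are exactly three kinds of supervision, governed by the VC dimension, a new *two-sided threshold dimension*, and the Littlestone dimension. If the relevant dimension is finite, the overhead disappears. Otherwise every learner, proper or not, pays it in full. For arbitrary finite label spaces, we characterize when the sample complexity is bounded in $s$, and we determine the optimal worst-case rate.

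## 1 Introduction

In adversarially robust learning, one example $(x,y)$ stands for a whole set of requirements: $f(z)=y$ for every perturbation $z\in\mathcal U(x)$. A central finding of Montasser's thesis (2023), first published by Montasser, Hanneke, and Srebro (2019), is that the size of this set need not affect the sample complexity. The learner inflates each example into its requirements and combines several proper solutions by a vote that meets all of them. Generalization is then measured in terms of the original examples.

Many other forms of supervision also come in sets. Consistency training asks augmentations of an unlabeled input to agree. Pairwise annotation gives must-link and cannot-link pairs. Aggregated data gives label counts for small bags. We ask how far the idea from robust learning extends to them.

**Problem setup.** Let $\mathcal X$ be an instance space and $\mathcal Y$ a finite label space. A *language* $\Gamma$ is a finite set of nonempty relations on $\mathcal Y$, each of arity at most $r$. We assume that $\Gamma$ contains every singleton $\{y\}$, so that ordinary labels are allowed. A *constraint* $\alpha=(R;x_1,\dots,x_k)$, with $R\in\Gamma$, is satisfied by $f:\mathcal X\to\mathcal Y$ if $(f(x_1),\dots,f(x_k))\in R$. An *example* $E$ is a finite set of constraints.

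The learner sees i.i.d. examples from a distribution $\mathcal D$, all satisfied by an unknown member of a class $\mathcal H$. It must output a predictor $f:\mathcal X\to\mathcal Y$, possibly outside $\mathcal H$, with small error
$$\operatorname{err}(f;\mathcal D)=\Pr_{E\sim\mathcal D}\,[f\text{ violates some }\alpha\in E].$$
Robust learning is the case in which $\Gamma$ contains only singletons.

If examples have at most $s$ constraints and $\mathcal H$ has VC dimension $d$, empirical risk minimization (ERM) succeeds with $O_\Gamma\big((d\log(s/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ examples. This leads to our question:

*For which kinds of supervision, and which classes, can the factor $\log(s/\varepsilon)$ be removed?*

### 1.1 Main Results

**A trichotomy for binary labels (Theorem 5.3).** Every binary language has one of three types, which can be read off its relations.

| Type | Typical supervision (bags have bounded size) | Relevant dimension |
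|---|---|---|
| I | labeled perturbations, multiple-instance bags | VC |
| II | cannot-link pairs, label proportions | two-sided threshold |
| III | must-link pairs, comparisons $f(x)\le f(x')$ | Littlestone |

Fix a class of finite VC dimension. If the relevant dimension is finite, the sample complexity is $\Theta(\log(1/\delta)/\varepsilon)$, however large the examples are. Otherwise it is $\Theta((\log(s/\varepsilon)+\log(1/\delta))/\varepsilon)$. For instance, thresholds on the line are learnable from arbitrarily large sets of cannot-link pairs, but not of must-link pairs. Intervals are learnable from neither.

**A characterization for all finite label spaces (Theorem 3.2).** For a PAC learnable class, the sample complexity is bounded in $s$ exactly when a generalized majority vote, which we call *rounding*, exists. Otherwise it grows as $\log s$. No intermediate growth occurs.

**Optimal worst-case rates (Theorem 6.1).** Over classes of dimension $d$, the optimal sample complexity is $\Theta_\Gamma((d+\log(1/\delta))/\varepsilon)$ if $\Gamma$ has *finite duality*, a classical property of constraint satisfaction problems. For every other language the ERM bound is optimal, already at $s=1$.

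### 1.2 Related Work

Bounds logarithmic in the size of an example are standard. See Sabato and Tishby (2012) for multiple-instance learning, Yu et al. (2014) for label proportions, and Attias, Kontorovich, and Mansour (2022) for robust learning.

The best size-independent results concern sets of labels. Montasser (2026) and Hanneke and Shaeiri (2026) obtained rates linear in the VC dimension for robust learning by bagging. Li (2026) obtained optimal rates for fully labeled lists. We do not know of earlier work that poses our question for general constraints, or that answers it for must-link or cannot-link pairs. Makhija and Saket (2024) showed that training accuracy on label proportions cannot be boosted, which is a failure of voting related to the ones we exploit.

We borrow several techniques. Lemma 3.3 is the binomial bagging argument of Hanneke and Shaeiri (2026), who combine it with the projection number of Bousquet et al. (2020) to obtain proper learners. Our notion of rounding is modeled on that number. Section 4 adapts the coupon-collector lower bound of Bousquet et al. for proper learners. The construction in Section 6 is due to Larose, Loten, and Tardif (2007). Our contributions are the classification theorems, the lower bounds against improper learners, and the rounding lemma for the new dimension.

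## 2 Preliminaries

We take $\mathcal X$ countable to avoid measurability issues, and assume $|\mathcal H|\ge2$. Points may repeat within a constraint, and examples may be empty. A set of constraints is *satisfiable* if some $f\in\mathcal Y^{\mathcal X}$ satisfies all of them. By compactness, every unsatisfiable set has a finite unsatisfiable subset. Asymptotic statements assume that $\varepsilon$ and $\delta$ are below small constants depending only on $\Gamma$. We set $\log\infty=\infty$.

**Definition 2.1** (Sample Complexity). *For $s\in\mathbb N\cup\{\infty\}$, $\mathcal M^s_{\varepsilon,\delta}(\mathcal H,\Gamma)$ is the least $m$ for which some, possibly randomized, learner has the following property. Let $\mathcal D$ be any distribution on examples of size at most $s$ such that some $h^*\in\mathcal H$ has zero error. Given $m$ i.i.d. examples, the learner outputs $f$ with $\operatorname{err}(f;\mathcal D)\le\varepsilon$, with probability at least $1-\delta$.*

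Let $d$ be the Natarajan dimension of $\mathcal H$, which is the VC dimension for binary labels. Let $v$ be the VC dimension of the *violation class* $\{\alpha\mapsto 1[h\text{ violates }\alpha]:h\in\mathcal H\}$. Label constraints give $v\ge d$. The class $\mathcal H$ has at most $(en|\mathcal Y|^2/d)^d$ patterns on $n\ge d$ points (Haussler and Long, 1995), and $v$ constraints involve at most $rv$ points. Hence $v=O(d\log(r|\mathcal Y|))$.

**Lemma 2.2** (Baseline Bounds). *If $d=\infty$, then $\mathcal M^1_{\varepsilon,\delta}=\infty$. Otherwise,*
$$\Omega\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)\le\mathcal M^s_{\varepsilon,\delta}(\mathcal H,\Gamma)\le O\left(\frac{v\log(s/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* The lower bounds are the classical ones for single labels (Ehrenfeucht et al., 1989; Ben-David et al., 1995), with the empty example serving as the heavy point. By Sauer's lemma, $\mathcal H$ has at most $(2ems/v)^v$ loss patterns on $2m\ge v$ examples. So for $m\ge8/\varepsilon$, some consistent hypothesis has error above $\varepsilon$ with probability at most $2(2ems/v)^v2^{-\varepsilon m/2}$ (Blumer et al., 1989). Solving for $m$ gives the upper bound. □

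## 3 Rounding is Necessary and Sufficient

The majority vote helps in robust learning because it satisfies every label constraint that most voters satisfy. We isolate this property.

**Definition 3.1** (Rounding). *An* ensemble *is a finitely supported distribution $Q$ on $\mathcal H$. Write $Q(\alpha)=\Pr_{h\sim Q}[h\text{ violates }\alpha]$. The pair $(\mathcal H,\Gamma)$ is* $\gamma$-roundable *if $\{\alpha:Q(\alpha)\le\gamma\}$ is satisfiable for every ensemble $Q$. It is* roundable *if this holds for some $\gamma\in(0,1)$.*

Rounding can fail. A random threshold on a long path rarely separates any given pair of neighbors, yet every labeling with different endpoints separates some pair.

**Theorem 3.2.** *Let $d<\infty$.*

1. *If $(\mathcal H,\Gamma)$ is $\gamma$-roundable, then*
$$\mathcal M^\infty_{\varepsilon,\delta}=O\left(\frac{v\log(2/\gamma)}{\gamma^2\varepsilon}+\frac{\log(1/\delta)}{\gamma\varepsilon}\right).$$
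2. *If it is not roundable, then $\mathcal M^s_{\varepsilon,\delta}=\Omega_{\mathcal H,\Gamma}(\log(s)/\varepsilon)$ for all large $s$. In particular, $\mathcal M^\infty_{\varepsilon,\delta}=\infty$.*

### 3.1 From Rounding to Learners

The plan is to build an ensemble that, on most test examples, rarely violates each individual constraint. No single member needs to satisfy a whole example. Rounding then produces one predictor that does.

Fix a map $\mathsf{ERM}$ that sends a finite set of constraints to a member of $\mathcal H$ satisfying it, whenever one exists. Call a sequence $S=(E_1,\dots,E_t)$ *realizable* if some $h\in\mathcal H$ satisfies all its examples. For such $S$, let $Q_S$ be the law of $h_I=\mathsf{ERM}(\bigcup_{i\in I}E_i)$ for a uniformly random $I\subseteq[t]$. It does not depend on the order of $S$. Call an example $E$ *bad for $S$* if $Q_S(\alpha)>\gamma/2$ for some $\alpha\in E$.

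> **Algorithm 1: Bag, Then Round**
>
> **Input:** examples $E_1,\dots,E_m$, with $m$ even.
>
> 1. For $m/2<t\le m$, let $S_t=(E_1,\dots,E_{t-1})$.
> 2. Let $Q$ be the average of the ensembles $Q_{S_t}$.
>
> **Output:** a predictor satisfying every $\alpha$ with $Q(\alpha)\le\gamma$.

**Lemma 3.3** (after Hanneke and Shaeiri, 2026). *In any realizable sequence, at most $B=O((v/\gamma)\log(2/\gamma))$ examples are bad for the sequence of the remaining ones.*

*Proof.* Let $J$ index these examples. For $i\in J$, fix a constraint $\alpha_i\in E_i$ witnessing badness. Let $Z$ count the $i\in J$ for which $h_I$ violates $\alpha_i$. Conditioned on $i\notin I$, this violation has probability above $\gamma/2$. Thus $\mathbb EZ\ge\gamma|J|/4$.

Let $\mathcal P$ be the family of sets $\{i\in J:h\text{ violates }\alpha_i\}$ for $h\in\mathcal H$. The set belonging to $h_I$ is disjoint from $I$, so
$$\mathbb E\,2^Z\le\sum_{P\in\mathcal P}2^{|P|}\Pr[P\cap I=\emptyset]=|\mathcal P|.$$
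If $|J|\ge v$, Jensen's inequality and Sauer's lemma give $\gamma|J|/4\le v\log_2(e|J|/v)$. This implies the claim. □

We also use a standard inequality. Let $Z_t\in[0,1]$ be a finite adapted sequence with conditional means $\rho_t$. Then $\mathbb E[e^{-Z_t}\mid\text{past}]\le e^{-\rho_t/2}$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\rho_t\le2\sum_tZ_t+2\ln(1/\delta).\tag{1}$$

*Proof of Theorem 3.2, part 1.* We follow the prefix argument of Aden-Ali et al. (2023). Let $Z_t$ indicate that $E_t$ is bad for $S_t$, and let $\rho_t=\mathbb E[Z_t\mid S_t]$. All sums run over $m/2<t\le m$.

Let $\mathcal G_t$ be generated by the multiset $\{E_1,\dots,E_t\}$ and by $E_{t+1},\dots,E_m$. It determines $Z_{t+1},\dots,Z_m$. Exchangeability and Lemma 3.3 give $\mathbb E[Z_t\mid\mathcal G_t]\le B/t$, so $\mathbb E[e^{Z_t}\mid\mathcal G_t]\le e^{4B/m}$. Conditioning successively, from the smallest $t$, gives $\mathbb E\exp(\sum_tZ_t)\le e^{2B}$. Hence $\sum_tZ_t\le2B+\ln(2/\delta)$ with probability at least $1-\delta/2$. Together with (1), with probability at least $1-\delta$,
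$$\sum_t\rho_t\le4B+4\ln(2/\delta).$$

Suppose a fresh example is bad for at most a $\gamma/2$ fraction of the $S_t$. Then each of its constraints has $Q(\alpha)\le\gamma$, so the output satisfies it. By Markov's inequality, the error is at most $16(B+\ln(2/\delta))/(\gamma m)$. □

### 3.2 Without Rounding, the Logarithm is Unavoidable

We first extract $N$ hypotheses and an unsatisfiable set in which each constraint has few violators. We then shrink this set to polynomial size, using the dual discretization of Montasser, Hanneke, and Srebro (2019). Finally, we hide the target among the $N$ hypotheses.

*Proof of Theorem 3.2, part 2.* Let $b=2^{v+1}$, which bounds the dual VC dimension of the violation class (Assouad, 1983). For any $h_1,\dots,h_T\in\mathcal H$, Sauer's lemma shows that the sets $B_\alpha=\{j:h_j\text{ violates }\alpha\}$ take at most $(T+1)^b$ values.

**Few violators.** Fix $N$ and let $T$ be large. Since rounding fails at $\gamma=1/(2T)$, there are an ensemble $Q$ and a finite unsatisfiable set $\mathcal A$ with $Q(\alpha)\le1/(2T)$ for all $\alpha\in\mathcal A$.

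Call a $(b+1)$-tuple of hypotheses *captured* if its members all violate a common $\alpha\in\mathcal A$. Fix one such witness for each captured tuple. Let $p$ be the probability that a tuple drawn from $Q^{b+1}$ is captured.

Draw $h_1,\dots,h_T$ independently from $Q$, and fix $K\subseteq[T]$ of size $b+1$. With probability at least $p/2$, the tuple indexed by $K$ is captured and no other $h_j$ violates its witness. In that event, $K=B_\alpha$ for some $\alpha$. Therefore
$$\frac p2\binom T{b+1}\le(T+1)^b.$$
For $T$ large enough, this forces $p<N^{-(b+1)}$. A union bound now gives $h_1,\dots,h_N$ with $|B_\alpha|\le b$ for every $\alpha\in\mathcal A$.

**Discretization.** The vector $(h_1(x),\dots,h_N(x))$ is determined by the violator sets of the $|\mathcal Y|$ label constraints at $x$. So it takes at most $(N+1)^{b|\mathcal Y|}$ values. Replace each point in $\mathcal A$ by a fixed representative with the same vector.

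This preserves the violator sets. It also preserves unsatisfiability, since a solution of the new set would pull back to a solution of the old one. Now $|\mathcal A|\le|\Gamma|(N+1)^{rb|\mathcal Y|}$. Take the largest $N$ for which this bound is at most $s$. Then $\log N=\Omega_{\mathcal H,\Gamma}(\log s)$.

**Hiding the target.** Draw $j$ uniformly from $[N]$, and generate each example as follows. With probability $1-4\varepsilon$, output the empty example. Otherwise, draw $U\subseteq[N]\setminus\{j\}$ by including each index independently with probability $1-1/(2b)$, and output $\{\alpha\in\mathcal A:B_\alpha\subseteq U\}$. The hypothesis $h_j$ satisfies all these examples. We also reveal the sets $U$, which can only help the learner.

The learner's output violates some $\alpha\in\mathcal A$; take the first in a fixed order. If $j\notin B_\alpha$, its error is at least $4\varepsilon(1-1/(2b))^b\ge2\varepsilon$.

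Given the data, $j$ is uniform on the set $V$ of indices that lie in no revealed $U$. If $t$ sets were revealed, then $|V|-1$ is distributed as $\mathrm{Bin}(N-1,(2b)^{-t})$, so $\mathbb E[1/|V|\mid t]\le(2b)^t/N$. Also, $t\le32\varepsilon m$ with probability at least $7/8$. Hence
$$\Pr[j\in B_\alpha]\le\frac18+\frac{b(2b)^{32\varepsilon m}}N.$$
This is below $1/2$ whenever $m\le\log(N/(4b))/(32\varepsilon\log(2b))$. For such $m$, some fixed $j$ makes the learner fail with probability above $1/2$. □

### 3.3 The Agnostic Setting

The same condition characterizes size-independent agnostic learning. Necessity follows from Theorem 3.2. Sufficiency follows from the compression reduction of David, Moran, and Yehudayoff (2016).

**Corollary 3.4.** *Let $d<\infty$ and let $(\mathcal H,\Gamma)$ be $\gamma$-roundable. There is a learner whose output satisfies, for every distribution $\mathcal D$ and with probability at least $1-\delta$,*
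$$\operatorname{err}(f;\mathcal D)\le\inf_{h\in\mathcal H}\operatorname{err}(h;\mathcal D)+O_\gamma\left(\sqrt{\frac{v\log^2m+\log(1/\delta)}m}\right).$$

*Proof.* Let $S'$ be a largest realizable subsequence of the sample. If it is empty, output a fixed predictor. Otherwise, put $t=\lceil4B/\gamma\rceil$. For any distribution $P$ on $S'$, Lemma 3.3 shows that $E\sim P$ is bad for an independent tuple from $P^t$ with probability at most $\gamma/4$.

By the minimax theorem, there is a distribution on $t$-tuples from $S'$ under which every $E\in S'$ is bad with probability at most $\gamma/4$. Hoeffding's inequality then gives $N=O(\gamma^{-2}\log m)$ tuples such that every $E\in S'$ is bad for at most a $\gamma/2$ fraction of them. Round the average of their ensembles by a fixed rule.

The result satisfies $S'$, so its empirical error is at most that of any $h\in\mathcal H$. It is also determined by $tN$ sample examples. Apply Hoeffding's inequality to the remaining examples, with a union bound over the $m^{tN}$ index sequences, and once more to a near-optimal $h$. □

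## 4 Long Chains Force the Full Overhead

With more structure, the lower bound becomes tight in all parameters.

**Definition 4.1** (Chain). *A* $(k,n,c)$-chain *is a family of nonempty sets $\mathcal A_{i,j}$, for $i\in[k]$ and $j\in[n]$, each of at most $c$ constraints, such that:*

1. *for every $i$, the union $\bigcup_j\mathcal A_{i,j}$ is unsatisfiable;*
2. *for every $(j_1,\dots,j_k)\in[n]^k$, some $h\in\mathcal H$ satisfies all $\mathcal A_{i,j}$ with $j\ne j_i$.*

We call $i$ a *block* and $j$ a *level*.

**Lemma 4.2.** *Suppose $(k,n,c)$-chains exist for every $n$. Then for finite $s$, $\varepsilon\le10^{-4}c^{-2}$, and $\delta<1/2$,*
$$\mathcal M^s_{\varepsilon,\delta}(\mathcal H,\Gamma)\ge\frac{k\ln(s/\varepsilon)}{512\,c\,\varepsilon}.$$

*Proof.* Set $n=\lfloor s/(4c\varepsilon)\rfloor$ and $n'=n-1$. Then $n'\ge2499$ and $n'\ge s/(8c\varepsilon)\ge\sqrt{s/\varepsilon}$. It therefore suffices to rule out $m\le kn'\ln(n')/(32s)$.

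List each $\mathcal A_{i,j}$ as exactly $c$ constraints, with repetitions if needed. Draw $(j_1,\dots,j_k)$ uniformly. To generate an example, draw a uniform block $i$. Then make $s$ independent uniform draws from $([n]\setminus\{j_i\})\times[c]$, and output the corresponding constraints of block $i$. This distribution is realizable. We reveal all the draws to the learner.

In each block $i$, the learner's output violates a constraint at some level. Call the block *missed* if the first such level differs from $j_i$. In a missed block, an example from that block contains the violated constraint with probability at least $1-e^{-s/(cn')}\ge1-e^{-4\varepsilon}\ge2\varepsilon$. So the error exceeds $\varepsilon$ if more than half the blocks are missed.

Given the data, $j_i$ is uniform on the levels of block $i$ that were never drawn. Let $1+Y$ be the number of these levels. With probability at least $7/8$, block $i$ receives $u\le8ms/k\le n'\ln(n')/4$ draws. Given such a $u$, the mean of $Y$ is
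$$\mu=n'(1-1/n')^u\ge n'e^{-2u/n'}\ge\sqrt{n'}.$$
Its variance is at most $\mu$, since it is a sum of negatively correlated indicators. Chebyshev's inequality gives $\mathbb E[1/(1+Y)\mid u]\le4/\mu+2/\mu\le1/8$.

Each block is therefore missed with probability at least $3/4$. By Markov's inequality, more than half are missed with probability at least $1/2$. The same holds for some fixed $(j_1,\dots,j_k)$. □

## 5 A Trichotomy for Binary Labels

Let $\mathcal Y=\{0,1\}$, and order tuples coordinatewise. A relation $R$ is *convex* if $u\le w\le u'$ and $u,u'\in R$ imply $w\in R$.

**Definition 5.1** (Types). *A language has* Type III *if some relation is not convex. Otherwise, it has* Type II *if some relation has more than one minimal element and some relation has more than one maximal element. All remaining languages have* Type I.

For example, adding $\{01,10,11\}$ to the singletons gives Type I. Adding cannot-link, $\{01,10\}$, gives Type II. Adding must-link, $\{00,11\}$, gives Type III.

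Recall that the threshold dimension $\operatorname{Tdim}(\mathcal H)$ is the supremum of all $n$ for which there are $h_1,\dots,h_n\in\mathcal H$ and points $x_1,\dots,x_n$ with $h_j(x_i)=1[i\le j]$. It is finite if and only if the Littlestone dimension $\operatorname{lit}(\mathcal H)$ is finite (Hodges, 1997; Alon et al., 2019).

**Definition 5.2** (Two-Sided Threshold Dimension). *$\operatorname{Tdim}_2(\mathcal H)$ is the supremum of all $n$ for which there are $h_1,\dots,h_n\in\mathcal H$ and points $x_1,x'_1,\dots,x_n,x'_n$ with*
$$h_j(x_i)=1[i\le j]\quad\text{and}\quad h_j(x'_i)=1[i>j]\qquad\text{for all }i,j\in[n].$$

A shattered set of $2n$ points realizes this pattern, so $\lfloor\operatorname{vc}(\mathcal H)/2\rfloor\le\operatorname{Tdim}_2(\mathcal H)\le\operatorname{Tdim}(\mathcal H)$. Both gaps can be infinite. Thresholds on $\mathbb N$ are nested, so they have $\operatorname{Tdim}_2\le1$. Intervals have $\operatorname{Tdim}_2=\infty$: take $h_j=1_{[j+1,\,n+j]}$, $x_i=n+i$, and $x'_i=i$.

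**Theorem 5.3.** *Let $\dim_\Gamma$ be $\operatorname{vc}$, $\operatorname{Tdim}_2$, or $\operatorname{lit}$, according to whether $\Gamma$ has Type I, II, or III. For every $\mathcal H$ of finite VC dimension and every $s\in\mathbb N\cup\{\infty\}$,*
$$\mathcal M^s_{\varepsilon,\delta}(\mathcal H,\Gamma)=\begin{cases}\Theta_{\mathcal H,\Gamma}\left(\dfrac{\log(1/\delta)}\varepsilon\right)&\text{if }\dim_\Gamma(\mathcal H)<\infty,\\[2ex]\Theta_{\mathcal H,\Gamma}\left(\dfrac{\log(s/\varepsilon)+\log(1/\delta)}\varepsilon\right)&\text{otherwise.}\end{cases}$$

We give an upper bound for each type, and then construct chains when the dimension is infinite.

The first two types share one observation. A *positive clause* says that at least one of its points has label $1$, and a *negative clause* says that at least one has label $0$. A convex relation is the intersection of its upward and downward closures. So a convex constraint is a conjunction of positive and negative clauses on at most $r$ points each. An ensemble violates each of these clauses at most as often as it violates the constraint. To round, it therefore suffices to satisfy the clauses.

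### 5.1 Type I: A Biased Vote

**Lemma 5.4.** *If $\Gamma$ has Type I, then $(\mathcal H,\Gamma)$ is $\frac1{r+2}$-roundable for every $\mathcal H$.*

*Proof.* After exchanging the labels if necessary, every relation has a unique maximal element. Its negative clauses can then be taken to have one point each. Let $\gamma=1/(r+2)$ and $q(x)=\Pr_{h\sim Q}[h(x)=1]$, and set $f(x)=1[q(x)>\gamma]$.

Consider a clause violated with probability at most $\gamma$. If it is a one-point negative clause, its point has $q(x)\le\gamma$. If it is positive, one of its points has $q(x)\ge(1-\gamma)/r>\gamma$. Either way, $f$ satisfies it. □

### 5.2 Type II: A Vote within a Sub-Ensemble

Here positive clauses call for one bias and negative clauses for the opposite one. We try both biases on every large sub-ensemble. If all attempts fail, the failures form a tree, from which we extract two-sided thresholds. The extraction extends the tree-to-threshold argument of Hodges (1997).

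**Lemma 5.5.** *If every relation of $\Gamma$ is convex and $\operatorname{Tdim}_2(\mathcal H)=M<\infty$, then $(\mathcal H,\Gamma)$ is roundable.*

*Proof.* We may assume $r\ge2$. Set
$$\theta=\frac1{2r},\qquad\lambda=r^2,\qquad n=\lambda M+1,\qquad K=(2\lambda)^n,\qquad\gamma=\frac{\theta^{2K}}{4r\lambda^K}.$$
Fix an ensemble $Q$. Pad all clauses to exactly $r$ points by repetition. Call a positive or negative clause *sound* if $Q$ violates it with probability at most $\gamma$. Suppose, for a contradiction, that no predictor satisfies all sound clauses.

**Two votes.** Let $W\subseteq\mathcal H$ have mass $Q(W)>2\gamma$, and let $Q_W$ be $Q$ conditioned on $W$. Consider the predictor that labels $x$ by $1$ exactly when $Q_W[h(x)=0]<\theta$. If it violates a negative clause, then $Q$ violates that clause with probability at least $Q(W)(1-r\theta)>\gamma$. So it satisfies every sound negative clause, and must violate a sound positive one. This gives (P) below. Exchanging the labels gives (N).

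- (P) Some sound positive clause has $Q_W[h(x)=0]\ge\theta$ at each of its points $x$.
- (N) Some sound negative clause has $Q_W[h(y)=1]\ge\theta$ at each of its points $y$.

**Building a tree.** The nodes are the words of length at most $K$ over $\Lambda=[r]^2$. Words of length below $K$ are *internal*. Set $W_\emptyset=\mathcal H$.

At an internal node $\sigma$, apply (P) to $W_\sigma$ to obtain points $x_{\sigma,1},\dots,x_{\sigma,r}$. For each $a\in[r]$, apply (N) to $W_\sigma\cap\{h:h(x_{\sigma,a})=0\}$ to obtain points $y_{\sigma,a,1},\dots,y_{\sigma,a,r}$. Define
$$W_{\sigma(a,b)}=\{h\in W_\sigma:\ h(x_{\sigma,a})=0,\ h(y_{\sigma,a,b})=1\}.\tag{2}$$
Each restriction keeps at least a $\theta$ fraction of the mass. All these sets thus have mass at least $\theta^{2K}>2\gamma$, so the construction is valid.

The tree uses at most $2r\lambda^K$ sound clauses. Call $h$ *clean* if it satisfies all of them. The hypotheses that are not clean have mass at most $\theta^{2K}/2$, so every $W_\sigma$ contains a clean one. A clean $h$ gives every internal node $\sigma$ a *color*: the first $(a,b)\in\Lambda$ such that
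$$h(x_{\sigma,a})=1\quad\text{and}\quad h(y_{\sigma,a,b})=0.\tag{3}$$
Such a pair exists because $h$ satisfies the positive clause at $\sigma$ and each of the $r$ negative clauses there.

**Rank.** For a set $T$ of nodes, let $T[\tau]$ be its members with prefix $\tau$. Every set has rank at least $0$. A set $T$ has rank at least $t+1$ if there is $\sigma\in T$ such that $T[\sigma c]$ has rank at least $t$ for every $c\in\Lambda$. The set of internal nodes has rank $K$.

We claim that $\operatorname{rank}(A\cup B)\le\operatorname{rank}A+\operatorname{rank}B$. Let $\sigma$ witness that $A\cup B$ has rank at least $t+1$, and say $\sigma\in A$. Choose $c$ minimizing $\operatorname{rank}A[\sigma c]$. Then $\operatorname{rank}A\ge1+\operatorname{rank}A[\sigma c]$ and $\operatorname{rank}B\ge\operatorname{rank}B[\sigma c]$. By induction on $t$, the right-hand sides sum to at least $t+1$.

**Extracting thresholds.** Let $\tau_0$ be the root and $T_0$ the set of internal nodes. At step $i=1,\dots,n$, we have a set $T_{i-1}$ of rank at least $(2\lambda)^{n-i+1}$, whose nodes all have prefix $\tau_{i-1}$.

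Choose a clean $h_i\in W_{\tau_{i-1}}$. By subadditivity, some color class $T'_i\subseteq T_{i-1}$ of $h_i$ has rank at least $2(2\lambda)^{n-i}$. Let $c_i$ be its color, and let $\sigma_i\in T'_i$ witness its rank. Put $\tau_i=\sigma_ic_i$ and $T_i=T'_i[\tau_i]$. Then $T_i$ has rank at least $2(2\lambda)^{n-i}-1\ge(2\lambda)^{n-i}$, so the process continues.

Some $M+1$ steps share a color $(a,b)$. Let $i$ and $j$ be two of these steps, possibly equal.

- If $j\le i$, then $\sigma_i\in T'_j$. By (3), $h_j(x_{\sigma_i,a})=1$ and $h_j(y_{\sigma_i,a,b})=0$.
- If $j>i$, then $h_j\in W_{\tau_i}$. By (2), $h_j(x_{\sigma_i,a})=0$ and $h_j(y_{\sigma_i,a,b})=1$.

Listing these steps in reverse order shows that $\operatorname{Tdim}_2(\mathcal H)\ge M+1$, a contradiction. □

### 5.3 Type III: Guessing the Wrong Label

A violated constraint shows that one of $r$ labels is wrong, without showing which. We guess, by splitting weighted copies of an online learner in the manner of Auer and Long (1999). This gives a bound linear in the dimension.

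**Lemma 5.6.** *For every binary language,*
$$\mathcal M^\infty_{\varepsilon,\delta}(\mathcal H,\Gamma)=O\left(\frac{\operatorname{lit}(\mathcal H)\log(2r)+\log(1/\delta)}\varepsilon\right).$$

*Proof.* Let $L=\operatorname{lit}(\mathcal H)<\infty$. Every nonempty $V\subseteq\mathcal H$ has a predictor $f_V$ such that, for all $x$, the set $\{h\in V:h(x)\ne f_V(x)\}$ is empty or has smaller Littlestone dimension than $V$ (Littlestone, 1988).

Maintain a list of weighted subclasses, starting with $\mathcal H$ at weight $1$. Let $P_t$ be the normalized weights before example $E_t$ arrives. Let $p_t$ be the probability under $P_t$ that $f_V$ violates $E_t$. For each $V$ whose predictor violates $E_t$, choose a violated constraint, with points $x_1,\dots,x_k$. Replace $V$ by the nonempty sets $\{h\in V:h(x_i)\ne f_V(x_i)\}$ for $i\in[k]$, each with $1/(2r)$ times the weight of $V$.

The total weight is multiplied by at most $1-p_t/2$ in round $t$. The target satisfies each chosen constraint, so it differs from $f_V$ at one of its points. Hence some listed class always contains the target. That class arose from at most $L$ splits, so its weight is at least $(2r)^{-L}$. It follows that $\sum_tp_t\le2L\ln(2r)$.

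Take $m\ge8(4L\ln(2r)+2\ln(3/\delta))/\varepsilon$. Draw $t$ uniformly from $[m]$, and then $V\sim P_t$. By (1), with probability at least $1-\delta/3$ over the sample, the mean error of $f_V$ is at most $\varepsilon/8$. In that case $f_V$ has error at most $\varepsilon/4$ with probability at least $1/2$.

Draw $\lceil\log_2(3/\delta)\rceil$ such candidates, and return the best one on $O(\log(1/\delta)/\varepsilon)$ fresh examples. Except with probability $\delta/3$, some candidate has error at most $\varepsilon/4$. By Chernoff bounds, except with further probability $\delta/3$, it beats every candidate whose error exceeds $\varepsilon$. □

### 5.4 Infinite Dimension Gives Chains

**Lemma 5.7.** *If $\Gamma$ has Type II or III and $\dim_\Gamma(\mathcal H)=\infty$, then $(1,n,4)$-chains exist for every $n$.*

*Proof.* In both cases there are points $x_0,\dots,x_n$ and hypotheses $h_1,\dots,h_n$ with $h_j(x_i)=1[i<j]$. Every level $\mathcal A_j$ will contain the labels $f(x_0)=1$ and $f(x_n)=0$, which all these hypotheses satisfy. We use $x_0$ and $x_n$ as the constants $1$ and $0$. Note that $h_i(x_{j-1})=h_i(x_j)$ whenever $i\ne j$.

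**Type III.** Take $R\in\Gamma$ and $u\le w\le u'$ with $u,u'\in R$ and $w\notin R$. Add to $\mathcal A_j$ the $R$-constraint whose $l$-th point is $x_0$, $x_{j-1}$, $x_j$, or $x_n$, according to whether $(u_l,w_l,u'_l)$ is $111$, $011$, $001$, or $000$.

For $i\ne j$, the hypothesis $h_i$ labels this constraint by $u$ or $u'$, and so satisfies it. On the other hand, any $f$ with $f(x_0)=1$ and $f(x_n)=0$ has $(f(x_{j-1}),f(x_j))=(1,0)$ for some $j$. It labels that constraint by $w$, and so violates it.

**Type II.** Here we also have points $x'_i$ with $h_j(x'_i)=1-h_j(x_i)$. Take a relation with distinct minimal elements $u$ and $u'$. Define a constraint $\mathrm{OR}(x,x')$ by placing $x_0$, $x$, $x'$, or $x_n$ in coordinate $l$, according to whether $(u_l,u'_l)$ is $11$, $10$, $01$, or $00$.

Given the two constants, this constraint allows the labels $10$ and $01$ on $(x,x')$. It forbids $00$, because $u\wedge u'$ lies strictly below $u$. In the same way, two maximal elements give a constraint $\mathrm{NAND}(x,x')$ that allows $10$ and $01$ and forbids $11$.

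Add $\mathrm{NAND}(x_{j-1},x'_j)$ and $\mathrm{OR}(x_j,x'_j)$ to $\mathcal A_j$. For $i\ne j$, the hypothesis $h_i$ labels both pairs by $10$ or $01$, so it satisfies $\mathcal A_j$. If $f$ satisfies $\mathcal A_j$ and $f(x_{j-1})=1$, then $f(x'_j)=0$, and hence $f(x_j)=1$. A predictor satisfying every level would therefore have $f(x_n)=1$, a contradiction. □

*Proof of Theorem 5.3.* Suppose $\dim_\Gamma(\mathcal H)<\infty$. For Types I and II, the upper bound follows from Theorem 3.2 with Lemma 5.4 or 5.5. For Type III, it is Lemma 5.6. Lemma 2.2 gives the lower bound.

Now suppose $\dim_\Gamma(\mathcal H)=\infty$. Then $\Gamma$ has Type II or III. Lemmas 5.7 and 4.2 give the lower bound $\Omega(\log(s/\varepsilon)/\varepsilon)$ for every finite $s$, and hence for $s=\infty$. Lemma 2.2 supplies the confidence term and the upper bound. □

## 6 Finite Duality Determines the Worst-Case Rate

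We return to an arbitrary finite label space. A language has *finite duality* if, for some $k$, every unsatisfiable set of constraints on any set of points has an unsatisfiable subset of size at most $k$. For our languages, this is decidable in polynomial time (Larose, Loten, and Tardif, 2007).

**Theorem 6.1.** *Fix $\Gamma$. For every $d\ge1$ and $s\in\mathbb N\cup\{\infty\}$, the supremum of $\mathcal M^s_{\varepsilon,\delta}(\mathcal H,\Gamma)$ over all classes of Natarajan dimension at most $d$ is*
$$\Theta_\Gamma\left(\frac{d+\log(1/\delta)}\varepsilon\right)\ \text{ if }\Gamma\text{ has finite duality},\qquad\Theta_\Gamma\left(\frac{d\log(s/\varepsilon)+\log(1/\delta)}\varepsilon\right)\ \text{ otherwise.}$$

We need one structural fact. Within a set of constraints, call two points adjacent if they occur in a common constraint.

**Lemma 6.2** (Larose, Loten, and Tardif, 2007, Lemma 2.4). *A language has finite duality if and only if its minimal unsatisfiable sets have bounded diameter.*

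*Proof of Theorem 6.1.* Suppose $\Gamma$ has finite duality with parameter $k$, and let $\gamma=1/(k+1)$. Any $k$ constraints with $Q(\alpha)\le\gamma$ are satisfied by some member of the ensemble $Q$. So the set of all such constraints is satisfiable, and every class is $\gamma$-roundable. Theorem 3.2 and Lemma 2.2 give the first rate.

Suppose instead that $\Gamma$ lacks finite duality. On the points $(i,a,b)$, with $i\ge0$ an integer and $a,b\in\mathcal Y$, define for $j\ge1$
$$h_j(i,a,b)=\begin{cases}a&\text{if }i<j,\\ b&\text{if }i\ge j.\end{cases}$$
Each point changes label at most once as $j$ grows. Two points therefore receive at most three patterns, so this class has Natarajan dimension $1$.

Fix $n$. For $j\in[n]$, let $\mathcal A_j$ consist of the following constraints:

- the labels $f(0,a,b)=a$ and $f(n,a,b)=b$, for all $a,b\in\mathcal Y$;
- every $(R;(i_1,a_1,b_1),\dots,(i_\ell,a_\ell,b_\ell))$ such that $R\in\Gamma$ contains both $(a_1,\dots,a_\ell)$ and $(b_1,\dots,b_\ell)$, and $i_1,\dots,i_\ell\in\{j-1,j\}$.

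The size of $\mathcal A_j$ is at most a constant $c$ depending only on $\Gamma$. For distinct $j,j'\in[n]$, the hypothesis $h_{j'}$ satisfies $\mathcal A_j$.

We claim that $\bigcup_j\mathcal A_j$ is unsatisfiable. Suppose $F$ satisfies it. By Lemma 6.2, some minimal unsatisfiable set $\mathcal O$ has two constraints $\alpha$ and $\beta$ whose point sets are at distance at least $n$. Let $g$ satisfy $\mathcal O\setminus\{\beta\}$, and let $g'$ satisfy $\mathcal O\setminus\{\alpha\}$. Let $i(x)$ be the distance from $x$ to the points of $\alpha$, capped at $n$. Define
$$f(x)=F\big(i(x),g(x),g'(x)\big).$$
Then $f=g$ on the points of $\alpha$ and $f=g'$ on the points of $\beta$, so $f$ satisfies both. Any other constraint of $\mathcal O$ is satisfied by both $g$ and $g'$, and the values of $i$ on its points differ by at most one. Its image therefore lies in some $\mathcal A_j$, so $f$ satisfies it too. This contradicts the choice of $\mathcal O$.

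Finally, take the product of $d$ copies of this class on disjoint domains. It has Natarajan dimension $d$, and it has $(d,n,c)$-chains for every $n$. Lemmas 4.2 and 2.2 give the second rate. □

## 7 Discussion and Open Directions

The size-independence of robust learning depends on the kind of constraint being imposed. Asking all perturbations of a point to carry a *given* label is compatible with every VC class. If examples may instead ask them merely to *agree*, finite Littlestone dimension is required.

The distinction is visible even with one bag per example. For bags of bounded size, the worst-case bag-level sample complexity of multiple-instance learning is of order $d/\varepsilon$ at constant confidence. For label proportions on bags of size at most two, it is of order $d\log(1/\varepsilon)/\varepsilon$, because odd cycles rule out finite duality. This lower bound, like our others, concerns learners that output a labeling of individual instances.

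Several questions remain open:

- The constant from Lemma 5.5 is doubly exponential in $\operatorname{Tdim}_2(\mathcal H)$. What is the right dependence?
- With three or more labels, Theorem 3.2 characterizes individual classes through rounding. Can it be replaced by an explicit list of dimensions, as in the binary case?
- Our learners are not computationally efficient. For Type II languages, can the rounding be found with few calls to an ERM oracle?
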